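# Finding an ordering of the variables with low order independence tests: sharp thresholds for random belief networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many algorithms for learning belief networks need an ordering of the variables. We determine how well such an ordering can be found from conditional independence tests of order at most $k$, when the network is an Erdős–Rényi dag with $n$ nodes and mean degree $d\to\infty$. The order needed for a perfect ordering is $\max(d-\ln n,0)+o(d)$. For $d\le(1-\varepsilon)\ln n$ it is exactly two. For every $k$ we also find the smallest attainable proportion of misdirected arrows. In particular, marginal tests direct almost all arrows correctly up to $d=2\ln n$, and beyond that point tests of order $o(\ln n)$ do asymptotically no better than marginal tests. A single algorithm attains all the upper bounds, and the lower bounds hold for every method.

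## 1. Introduction

A belief network encodes independence statements in a directed acyclic graph (dag). Learning this graph is much easier when a causal ordering of the variables is known, since one test for each pair of variables is then enough. The difficulty is to obtain the ordering, preferably from tests with small conditioning sets, which are the reliable ones.

De Campos and Huete [2] gave a learning algorithm that takes an ordering as its input. They proposed to supply this input by a genetic search guided only by the independences of order zero and one, and reported that the result approximates a topological ordering well when the graph is sparse. Their proposal raises three questions. Can low order tests give a perfect ordering? How sparse must the graph be? What is gained by raising the order of the tests?

We answer these questions for the standard model of a random dag, at every density from a slowly growing mean degree up to arrow probability $1/2$. Two thresholds appear. At mean degree $\ln n$, the order needed for a perfect ordering stops being two and starts to grow like $d-\ln n$. At mean degree $2\ln n$, low order tests begin to misdirect a positive proportion of the arrows, and we compute this proportion.

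Sections 1.1 and 1.2 fix the notation and review earlier work. Section 2 describes the algorithm and gives criteria, valid for any dag, for what tests of a given order can and cannot reveal. Section 3 states the two main theorems, and Section 4 discusses their scope. All proofs are in Appendix A.

### 1.1. Preliminaries

We write $\mathrm{Pa}(x)$ for the parents of a node $x$ and $\mathrm{An}(x)$ for its proper ancestors. The sets $\mathrm{An}[x]$ and $\mathrm{De}[x]$ of ancestors and descendants include $x$. A *source* is a node without parents. A set is *ancestral* if it contains the parents of its members.

The statement $\langle x,y\mid Z\rangle_G$, where $x,y\notin Z$, means that $Z$ d-separates $x$ and $y$ in $G$. Its *order* is $|Z|$. As in [2], the model is assumed to be dag-isomorphic and the tests correct, so a test reports whether a d-separation holds.

**Definition 1.1.** Two dags are *$k$-equivalent* if they have the same d-separations of order at most $k$. They are *equivalent* if this holds for every $k$. An ordering is *perfect* for $G$ if it is a topological ordering of a dag equivalent to $G$.

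We use the following standard facts.

* **(F1)** If $y\notin\mathrm{De}[x]\cup\mathrm{Pa}(x)$, then $\langle x,y\mid\mathrm{Pa}(x)\rangle$.
* **(F2)** $\langle x,y\mid Z\rangle$ holds if and only if $Z$ separates $x$ from $y$ in the moral graph of the smallest ancestral set containing $x$, $y$ and $Z$ [8]. (The moral graph is the skeleton with each parent set made complete.) Hence $\langle x,y\mid Z\rangle$ implies $\langle x,y\mid Z\cap W\rangle$ for every ancestral set $W$ containing $x$ and $y$.
* **(F3)** Two dags are equivalent if and only if they have the same skeleton and the same v-structures, that is, subgraphs $a\to c\leftarrow b$ with $a,b$ non-adjacent [15]. An arrow $y\to x$ is *covered* if $\mathrm{Pa}(x)=\mathrm{Pa}(y)\cup\{y\}$. Reversing a covered arrow gives an equivalent dag [3].
* **(F4)** If $a\to x$ is an arrow and $u,a,x$ are distinct nodes outside $Z$, then $\neg\langle u,a\mid Z\rangle$ implies $\neg\langle u,x\mid Z\rangle$. This follows from (F2); see also [16, Lemma 1].

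### 1.2. Learning from low order independences

Earlier work is of two kinds.

* *Results for a fixed dag.* Textor, Idelberger and Liśkiewicz [14] described the dags that fit given marginal independences. Wienöbst and Liśkiewicz [16] extended this to any order $k$, and Kocaoglu [7] characterized $k$-equivalence. These results represent the information in the tests, but do not say how large $k$ must be for a typical network. The algorithms in [5,11] find ancestral relations with few tests, but condition on large sets.
* *Results for random dags.* Sondhi and Shojaie [13] recover skeletons of linear models with small conditioning sets, assuming that long trails carry negligible correlation. Feigenbaum et al. [4] show that separating sets are large in dense random dags, which limits the methods that must find such sets.

The work closest to ours is that of Reisach, Chambaz, Blanchard and Weichwald [10]. They sort the nodes by their number of *relatives*, the nodes on which they marginally depend. For constant mean degree they prove a lower bound on the accuracy of this ordering, which tends to the chance level $1/2$ as the degree grows. In simulations they observe a band of high accuracy whose upper end grows slowly with $n$. We show that this band ends at $d=2\ln n$, find the exact limiting accuracy, and prove that it is optimal among all methods of order $o(\ln n)$.

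The random model goes back to Barak and Erdős [1]. We use the distribution of the number of ancestors found by Simon, Crippa and Collenberg [12]. The transition of that number near $d=\ln n$ was studied in [9].

## 2. An ordering algorithm based on tests of order at most $k$

### 2.1. Outline of the algorithm

The algorithm rests on the following result.

**Theorem** (Wienöbst and Liśkiewicz [16, Proposition 1 and Algorithm 1]). *For every dag $G$ and every $k$, there is a dag $H$, $k$-equivalent to $G$, whose skeleton contains the skeleton of every dag $k$-equivalent to $G$. It can be computed from the statements of order at most $k$.*

Here $H$ is any consistent extension of the output of their LOCI procedure. The *ordering algorithm* is:

1. Perform all the tests of order at most $k$.
2. Compute $H$.
3. Return any topological ordering of $H$.

For fixed $k$ it runs in polynomial time. The construction is not new. Our concern is the quality of the ordering, given that $H$ may contain many false arrows.

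### 2.2. Directing arrows

*When can an arrow be directed although both its ends have more than $k$ parents?*

The evidence may come from a distant node $w$ with few parents. Conditioning on $\mathrm{Pa}(w)$ reveals which nodes descend from $w$.

**Proposition 1.** *Let $y\to x$ be an arrow of $G$. Suppose that some $w\in\mathrm{An}(x)\setminus\mathrm{An}[y]$ has at most $k$ parents, and that $y$ is not one of them. Then $y\to x$ is an arrow of $H$.*

For a perfect ordering we need a version of this condition that survives the reversal of covered arrows.

**Definition 2.1.** A node $w$ is a *follower* if it has a parent $z$ with $\mathrm{Pa}(w)\subseteq\mathrm{Pa}(z)\cup\{z\}$. A *probe* is a node that has at most $k$ parents and is not a follower. The dag is *$k$-resolved* if, for every arrow $y\to x$ with $|\mathrm{Pa}(x)|>k$, the set $\mathrm{An}[x]\setminus\mathrm{An}[y]$ contains a probe.

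Note that every source is a probe.

**Proposition 2.** *If $G$ is $k$-resolved, every topological ordering of $H$ is perfect for $G$.*

### 2.3. Adding invisible arrows

We now turn to what the tests cannot detect.

**Definition 2.2.** A node $u$ is *tied* to $x$ if $u\in\mathrm{An}(x)$ and no set of at most $k$ nodes d-separates $u$ and $x$.

By (F2), this property depends only on the subgraph induced by $\mathrm{An}[x]$, and it is preserved when arrows are added.

**Proposition 3.** *Suppose that adding the arrow $u\to x$ to $G$ creates no directed cycle. The new dag is $k$-equivalent to $G$ if either*

*(a) $u$ is tied to $x$, or*

*(b) $u$ has more than $k$ parents, and all of them are parents of $x$.*

Part (a) also follows from [7, Lemma 3.6].

### 2.4. Exchanging variables

*Can the tests miss a direction that every perfect ordering must respect?*

Consider the dag with arrows $u\to y$, $v\to y$, $v\to x$ and $y\to x$. Every perfect ordering puts $y$ before $x$. However, the only d-separation of order at most one is $\langle u,v\mid\emptyset\rangle$, which does not distinguish $x$ from $y$. The next proposition generalizes this example.

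**Proposition 4.** *Let $y\to x$ be an arrow and let $P=\mathrm{Pa}(x)\setminus\{y\}$. Suppose that $|P|\ge k$ and that every node of $P$ is tied to $y$. Give $x$ the parent set $\mathrm{Pa}(y)$, give $y$ the parent set $P\cup\{x\}$, and keep all other parent sets. The result is a dag $k$-equivalent to $G$.*

A whole block of variables may also be interchangeable. Call $x$ *saturated* if every node with at most $k$ parents is tied to $x$.

**Proposition 5.** *Exchanging the names of two saturated nodes gives a $k$-equivalent dag.*

## 3. Performance on random networks

Let $G$ have positions $1,\dots,n$, with each arrow $i\to j$, $i<j$, present independently with probability $p$. The names of the variables are assigned to the positions uniformly at random. Throughout,

$$p\le \tfrac12,\qquad d=np\to\infty,$$

and $k$ may depend on $n$. We write *whp* for "with probability tending to one".

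A *learner of order $k$* receives $n$, $p$ and the truth values of all the statements of order at most $k$ about the named variables. It returns an ordering of the names. It may be randomized, and its running time is unrestricted. The genetic search of [2] is a learner of order one.

### 3.1. Perfect orderings

**Theorem 1.** *Fix $\varepsilon\in(0,1)$.*

*(a) If $k\ge2$ and $k\ge(1+\varepsilon)d-\ln n$, the ordering algorithm whp returns a perfect ordering.*

*(b) If $k\le(1-\varepsilon)d-\ln n$, every learner of order $k$ whp fails to return a perfect ordering.*

*(c) There is an absolute constant $c_0>0$ such that, for large $n$, every learner of order at most one fails with probability at least $c_0$.*

Thus, for $d\le(1-\varepsilon)\ln n$, the least order that succeeds whp is exactly two, although the number of parents of a typical node tends to infinity. In this range the algorithm of [2] no longer needs an ordering as input: $O(n^4)$ tests of order at most two provide one.

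### 3.2. Good orderings

An ordering *misdirects* an arrow of $G$ if it puts the head before the tail. The *error* of a learner is the expected number of misdirected arrows divided by $p\binom n2$.

For $0\le j\le\mu$ let

$$\varphi(j,\mu)=\mu-j-j\ln(\mu/j),\qquad \varphi(0,\mu)=\mu .$$

Let $\sigma\ge k$ be the unique solution of $\varphi(k,\sigma)=\ln n$, and define the *horizon*

$$h=\sigma+\ln n .$$

**Theorem 2.** *For every $k=k(n)$, the smallest error of a learner of order $k$ is*

$$\frac12\,\max\Bigl(1-\frac hd,\;0\Bigr)^2+o(1),$$

*and the ordering algorithm attains this value. If $k=o(\ln n)$, then $h=(2+o(1))\ln n$, and the value is also attained by sorting the nodes by their number of relatives, which uses only marginal tests.*

To interpret the formula, give position $x$ the time $px\in[0,d]$. Nodes with at most $k$ parents occur until about time $\sigma$. The descendants of a node take about $\ln n$ further time to include almost every new node. So these nodes supply evidence about directions until time $h$, after which almost all nodes are interchangeable. Table 1 gives some values.

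**Table 1.** Leading-order values given by Theorems 1 and 2.

| $d/\ln n$ | Order for a perfect ordering | Order for vanishing error | Least error at order $o(\ln n)$ |
|---|---|---|---|
| $c<1$ | $2$ | $0$ | $0$ |
| $1.5$ | $0.5\ln n$ | $0$ | $0$ |
| $2$ | $\ln n$ | $0$ | $0$ |
| $3$ | $2\ln n$ | $0.37\ln n$ | $1/18$ |
| $4$ | $3\ln n$ | $0.91\ln n$ | $1/8$ |
| $\to\infty$ | $d$ | $d$ | $1/2$ |

## 4. Concluding remarks

For random networks, the results give a precise meaning to the observation in [2] that low order tests order sparse graphs well. Orders zero and one can give an almost correct ordering up to mean degree $2\ln n$, but cannot guarantee a perfect one. Order two gives a perfect ordering below mean degree $\ln n$. Above that, each further unit of degree costs asymptotically one more conditioning variable.

The theorems concern correct test outcomes, and do not bound the sample size needed to obtain them. The algorithm is polynomial only for bounded $k$, and we do not know whether polynomially many tests can attain the optimal order above $d=\ln n$. The finer behaviour at $d=(1+o(1))\ln n$ is also open.

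## Appendix A

### A.1. Proofs of the propositions

**Proof of Proposition 1.** Let $Z=\mathrm{Pa}(w)$. By (F1), $\langle w,y\mid Z\rangle$ holds in $G$. A directed path from $w$ to $x$ shows that $\langle w,x\mid Z\rangle$ fails. The same is true in $H$, so (F4) excludes $x\to y$ from $H$. Since $x$ and $y$ are adjacent in $H$, it contains $y\to x$. $\square$

**Proof of Proposition 2.** We transform $G$ by covered reversals, in the manner of [3].

*Step 1: a covered reversal keeps a dag $k$-resolved.* Let $y\to x$ be covered, and put $P=\mathrm{Pa}(y)$. Then $\mathrm{An}[x]\setminus\mathrm{An}[y]=\{x\}$ and $x$ is a follower, so $|\mathrm{Pa}(x)|\le k$. Hence the arrows whose heads have more than $k$ parents are the same before and after the reversal. It suffices to find, for each old probe $w$, a new probe with the same set of descendants. Note that $w\ne x$.

If $w=y$, take $x$, whose new parent set is $P$.

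If $w\notin\{x,y\}$, take $w$ itself. Its descendants do not change, because a directed path can enter $\{x,y\}$ only from $P$, and each node of $P$ is a parent of both. It could become a follower only if $\mathrm{Pa}(w)$ were contained in $P\cup\{x,y\}$ and met $\{x,y\}$. But then it was already a follower, through $x$ if $x\in\mathrm{Pa}(w)$ and through $y$ otherwise.

*Step 2: induction along the ordering.* Let $\theta$ be a topological ordering of $H$. We maintain an initial segment $W$ of $\theta$ and a $k$-resolved dag $G'$ equivalent to $G$, in which every arrow with an end outside $W$ agrees with $\theta$. In particular $W$ is ancestral in $G'$. At the start, $G'=G$ and $W$ contains all nodes. Below, parents, ancestors and descendants refer to $G'$.

Let $x$ be the last node of $W$, and suppose that it has a child in $W$. Let $a$ be the first such child in a topological ordering of $G'$. Then $\mathrm{An}(a)\cap\mathrm{De}[x]=\{x\}$. Moreover $H$ contains $a\to x$, since the two nodes are adjacent in $H$. We show that $x\to a$ is covered.

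(i) $|\mathrm{Pa}(a)|\le k$. Otherwise $\mathrm{An}[a]\setminus\mathrm{An}[x]$ contains a probe $w\neq a$. As $w\notin \mathrm{De}[x]$, Proposition 1 applied to $G'$ puts $x\to a$ in $H$, a contradiction.

(ii) $\mathrm{Pa}(x)\subseteq\mathrm{Pa}(a)$. Suppose that $b\in\mathrm{Pa}(x)\setminus\mathrm{Pa}(a)$. Then $\langle a,b\mid\mathrm{Pa}(a)\rangle$ holds in $G'$, and so in $H$. Since $W\setminus\{x\}$ is ancestral in $H$, (F2) gives $\langle a,b\mid\mathrm{Pa}(a)\setminus\{x\}\rangle$ in $H$, and so in $G'$. This contradicts the trail $b\to x\to a$.

(iii) $\mathrm{Pa}(a)\subseteq\mathrm{Pa}(x)\cup\{x\}$. Any other parent $b$ of $a$ lies outside $\mathrm{De}[x]$. So $\langle b,x\mid\mathrm{Pa}(x)\rangle$ holds, while $\langle b,a\mid\mathrm{Pa}(x)\rangle$ fails. By (i) and (ii) these statements have order at most $k$. They contradict (F4) for the arrow $a\to x$ of $H$.

Reverse $x\to a$, and repeat until $x$ has no child in $W$. Then remove $x$ from $W$. When $W$ is empty, $\theta$ is a topological ordering of $G'$. $\square$

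**Proof of Proposition 3.** Fix a statement $\langle s,t\mid Z\rangle$ with $|Z|\le k$. Let $A$ and $M$ be the ancestral set and the moral graph that decide it in $G$.

If $x\notin A$, the new arrow changes neither. So assume $x\in A$. Then $C=\mathrm{Pa}(x)\cup\{x\}$ is a clique of $M$.

If $u\notin A$, we are in case (b). The moral graph gains only the node $u$, with neighbourhood $C$. This does not affect separation.

If $u\in A$, all new edges join $u$ to $C$. They are irrelevant if $u\in Z$. Otherwise it suffices to show that $u$ is already connected to $C\setminus Z$ in $M-Z$. In case (b), $u$ has a parent outside $Z$, and this parent is in $C$. In case (a), the moral graph of $\mathrm{An}[x]$ has a path from $u$ to $x$ avoiding $Z\cap\mathrm{An}(x)$. The node before $x$ on this path is in $C\setminus Z$. $\square$

**Proof of Proposition 4.** By Proposition 3(a) we may add all missing arrows from $P$ to $y$. Now let $u\in\mathrm{Pa}(y)\setminus P$. A set $Z$ of at most $k$ nodes that separates $u$ from $x$ must contain $y$. It therefore omits some $w\in P$, and the trail $u\to y\leftarrow w\to x$ is open. So $u$ is tied to $x$, and we may add $u\to x$. We reach a dag $G^+$, $k$-equivalent to $G$, in which $y\to x$ is covered.

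Let $G^-$ be $G^+$ with this arrow reversed. The graph in the statement is a subgraph of $G^-$, so it is acyclic. On the ancestral set $\mathrm{An}_G[x]$ it is a copy of $G$ with $x$ and $y$ exchanged. The same additions therefore show that it is $k$-equivalent to $G^-$. By (F3), $G^+$ and $G^-$ are equivalent. $\square$

**Proof of Proposition 5.** Let $X$ consist of the saturated nodes and their descendants. A node with at most $k$ parents is a proper ancestor of every saturated node, so it is not in $X$. Take a topological ordering in which $X$ comes last.

Process the nodes $x\in X$ in this ordering. For each $u$ preceding $x$, also in order, add $u\to x$ if it is absent. Each addition is covered by Proposition 3:

* If $u$ has more than $k$ parents, they are already parents of $x$, and (b) applies.
* If $u$ has at most $k$ parents and $x$ is saturated in $G$, then (a) applies.
* Otherwise $u\notin X$, and $x$ has a parent $x'\in X$ which has been processed, so $u\to x'\to x$. Suppose that $Z$ separates $u$ from $x$ and $|Z|\le k$. Then $Z$ contains $x'$ and omits some parent $w$ of $x$. If $w$ precedes $x'$, the trail $u\to x'\leftarrow w\to x$ is open. If $w$ follows $x'$, then $w\in X$ and $u\to w\to x$ is open. So (a) applies.

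In the final dag, $X$ is complete and every node outside $X$ is a parent of every node in $X$. Permuting the names within $X$ preserves its skeleton and its v-structures. The result follows from (F3). $\square$

### A.2. Auxiliary results on the random dag

Nodes are now identified with positions, $q=1-p$, and $G_x$ is the subgraph on $[1,x]$. We take $n$ large, and all estimates are uniform in the nodes involved. We use $q^t\le e^{-pt}$ and $q^{1/p}\ge1/4$, together with two Chernoff bounds for a binomial variable $B$ [6, Theorem 2.1]:

* **(C1)** If $\mathrm EB\le d$ and $0<\eta\le1$, each of the events $B\ge\mathrm EB+\eta d$ and $B\le \mathrm EB-\eta d$ has probability at most $e^{-\eta^2d/3}$.
* **(C2)** If $\mathrm EB\ge\mu\ge j$, then $\Pr(B\le j)\le e^{-\varphi(j,\mu)}$.

Let $Y_x=x-|\mathrm{An}[x]|$ be the number of nodes before $x$ that are not its ancestors.

**Lemma 1.**

*(a) $\Pr(Y_x\ge t)\le q^t/p$.*

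*(b) If $x-t-1\ge1/p$, then $\Pr(Y_x=t)\le q^t\exp(-q^t/(4p))$.*

*(c) For $w<x$, we have $\Pr(w\in\mathrm{An}(x))\le pe^{p(x-w)}$ and $\Pr(w\notin\mathrm{An}(x))\le nq^{x-w}$.*

**Proof.** Start from $\{x\}$ and scan $x-1,\dots,1$, accepting a node if it has a child in the current set. When this set has $j$ nodes, the next node is rejected with probability $q^j$. Let $g(m,t)$ be the probability of $m$ acceptances and $t$ rejections in the first $m+t$ steps. Then

$$g(m,t)=(1-q^m)\,g(m-1,t)+q^{m+1}g(m,t-1),$$

and induction gives $g(m,t)=q^t\prod_{i=1}^m(1-q^{t+i})$. This is the formula of [12]:

$$\Pr(Y_x=t)=q^t\prod_{i=t+1}^{x-1}(1-q^i).$$

It is at most $q^t$, which gives (a). Under the hypothesis of (b) we have $\sum_{i=t+1}^{x-1}q^i\ge q^t/(4p)$, which gives (b).

For (c), the expected number of directed paths from $w$ to $x$ is $p(1+p)^{x-w-1}$. Also, with $m=x-w$, conditioning on $\mathrm{An}[x]\cap(w,x]$ gives

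$$\Pr(w\notin\mathrm{An}(x))=\sum_{t<m}\Pr(Y_m=t)\,q^{m-t}\le mq^m.\qquad\square$$

Let $C(y)$ be the set of nodes $v$ such that every source in $\mathrm{An}[v]$ belongs to $\mathrm{An}[y]$. For $x>y$, the set $C(y)\cap[1,x-1]$ is determined by $G_{x-1}$.

**Lemma 2.** *Put $r=\lceil5\ln n\rceil$ and $m_y=re^{py+5}$. If $m_y\le1/p$, then $\Pr(|C(y)|\ge m_y)\le n^{-5}$.*

**Proof.** First generate $\mathrm{An}[y]$ by the backward scan. This reveals nothing about arrows into other nodes. Then scan the other nodes in increasing order, adding $v$ if $\mathrm{Pa}(v)$ is non-empty and contained in the current set. The result is $C(y)$. Stop the process if the size reaches $m_y$, and let $M$ be the final size.

Let the current size be $m<m_y$. A backward step adds a node with probability at most $pm$. The forward step at $v$ does so with probability at most $pm\,q^{v-1-m}\le4pq^{v-1}m$.

An addition multiplies $m(m+1)\cdots(m+r-1)$ by $1+r/m$. So a step whose probability is at most $\rho m$ multiplies the expectation of this product by at most $e^{r\rho}$. The coefficients $\rho$ sum to at most $py+4$. Hence $\mathrm EM^r\le r!\,e^{r(py+4)}$, and Markov's inequality gives $\Pr(M\ge m_y)\le e^{-r}$. $\square$

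**Lemma 3.** *Fix $\eta\in(0,1)$ and put $K=6/\eta^2$. Whp:*

*(a) every induced subgraph of the skeleton with minimum degree at least $\eta d$ is connected;*

*(b) for every set $U$, fewer than $K/p$ nodes have more than $p|U|+\eta d$ parents in $U$;*

*(c) for every set $U$, fewer than $K/p$ nodes outside $U$ have less than $p|U|-\eta d$ neighbours in $U$.*

**Proof.** Put $\gamma=\eta/e^2$. For $s\le\gamma n$, the probability that some $s$ nodes span at least $\eta ds/2$ edges is at most

$$\Bigl[\frac{en}{s}\Bigl(\frac{es}{\eta n}\Bigr)^{\eta d/2}\Bigr]^s\le\bigl[\eta^{-1}e^{3-\eta d/2}\bigr]^s .$$

The sum over $s\ge1$ is $o(1)$. So whp every component of a subgraph as in (a) has more than $\gamma n$ nodes. The probability that two disjoint sets of that size have no edge between them is at most $4^ne^{-\gamma^2dn}=o(1)$. This proves (a).

In (b) and (c), for fixed $U$, the events concerning different nodes are independent. By (C1) and a union bound, each assertion fails with probability at most $4^n\exp(-\eta^2dK/(3p))=4^ne^{-2n}$. $\square$

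**Lemma 4.** *Fix $\eta\in(0,1)$.*

*(a) Let $p(x-b)\ge\ln n+\eta d$, and let $A_x$ be the set of nodes in $[1,b]$ that have a child in $\mathrm{An}(x)\cap(b,x)$. Then whp $|A_x|\ge b-o(n)$. Moreover, $A_x$, the graph $G_b$ and the arrows from $[1,b]$ to $x$ are mutually independent.*

*(b) Suppose that the conclusion of Lemma 3(a) holds, and let $D\subseteq\mathrm{An}(x)$ induce a subgraph of minimum degree at least $k+\eta d$. If $u\in\mathrm{An}(x)$, and both $u$ and $x$ have more than $k$ neighbours in $D$, then $u$ is tied to $x$.*

**Proof.** (a) Apply Lemma 1(a) to the graph on $(b,x]$, with $t=(\ln n+\eta d/2)/p$. It shows that whp $|\mathrm{An}(x)\cap(b,x)|\ge\eta n/2-1$. Given this, a node of $[1,b]$ lies outside $A_x$ with probability at most $2e^{-\eta d/2}$, and Markov's inequality gives the bound. The three objects depend on disjoint sets of possible arrows.

(b) Let $|Z|\le k$. The set $D\setminus Z$ has minimum degree at least $\eta d$, so it is connected. It contains a neighbour of $u$ and a neighbour of $x$. By (F2), $Z$ does not separate them. $\square$

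### A.3. Proof of Theorem 1

**Part (a).** By Proposition 2, it suffices to show that whp $G$ is $k$-resolved. Call an arrow *bad* if it violates the condition in Definition 2.1.

*Case 1: $(1+\varepsilon/2)d\le\ln n$.* Lemma 2 applies to every $y$, so whp $|C(y)|<m_y$ for all $y$.

If $y\to x$ is bad, then $x$ has at least three parents. Since sources are probes, all of them lie in $C(y)$. Given $G_{x-1}$ with $|C(y)\cap[1,x-1]|<m_y$, this has probability at most

$$p\,(pm_y)^2q^{x-1-m_y}\le8p^3m_y^2e^{-px}=O(p^3e^d\ln^2n).$$

The sum over all pairs is $O(d^3e^d\ln^2n/n)=o(1)$.

*Case 2: $(1+\varepsilon/2)d>\ln n$.* Put $\eta=\varepsilon/8$. Then $k\ge4\eta d$ and $d\ge\frac23\ln n$.

(i) *Whp $p|\mathrm{An}[y]|\le k-2\eta d$ for every $y$.* If this fails at $y$, then $|\mathrm{An}[y]|-1\ge1/p$ and

$$pY_y<d-k+2\eta d\le\ln n-6\eta d.$$

This is possible only when $d=O(\ln n)$. In that case $q^t=(1-o(1))e^{-pt}$ for $t\le n$, so each such value $t$ of $Y_y$ satisfies $q^t/p\ge(1-o(1))e^{6\eta d}/d\ge n^\eta$. By Lemma 1(b), the total probability is at most $n^2\exp(-n^\eta/4)$.

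(ii) *There are few followers.* Given $z\to w$, each other predecessor of $w$ is, independently and with probability at least $pq$, a parent of $w$ but not of $z$. So the expected number of followers is at most

$$\sum_{w\ge2}p(w-1)(1-pq)^{w-2}\le 4/p.$$

Fix $L\ge K$. With probability at least $1-4/L$, there are fewer than $L/p$ followers.

(iii) Let $Q(y)$ be the set of nodes $v$ such that $\mathrm{An}[v]\setminus\mathrm{An}[y]$ contains no probe. It is ancestral and contains $\mathrm{An}[y]$. We claim that, on the events in (i), (ii) and Lemma 3(b),

$$|Q(y)|\le|\mathrm{An}[y]|+2L/p .$$

If not, let $U$ consist of $\mathrm{An}[y]$ and the first $\lceil2L/p\rceil$ other nodes of $Q(y)$. Then $U$ is ancestral and $p|U|\le k-\eta d$. None of the added nodes is a probe, so more than $L/p$ of them have more than $k$ parents, all in $U$. This contradicts Lemma 3(b).

(iv) If $y\to x$ is bad, then $\mathrm{Pa}(x)\subseteq Q(y)$ and $x$ has at least $k$ parents besides $y$. Condition on $G_{x-1}$, which determines $Q'=Q(y)\cap[1,x-1]$. Assume that $\mathrm{An}[y]$ and $Q'$ satisfy the bounds in (i) and (iii). The probability of a bad arrow $y\to x$ is then at most

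$$p\,q^{x-1-|Q'|}\rho\le16^L\,p\,q^{x-1-y}\,q^{Y_y}\rho,$$

where $\rho$ is the probability that $x$ has at least $k$ parents in $Q'\setminus\{y\}$.

If $|\mathrm{An}[y]|-1<1/p$, then $\rho\le(e(2L+2)/k)^k\le n^{-2}$. Otherwise $\rho\le e^{-\eta^2d/3}$ by (C1), and Lemma 1(b) gives

$$\mathrm E\bigl[q^{Y_y};\ |\mathrm{An}[y]|-1\ge1/p\bigr]\le\sum_{t<n}q^{2t}e^{-q^t/(4p)}\le9np^2,$$

because $u^2e^{-u/4}\le9$ for $u\ge0$. Since $\sum_{x>y}pq^{x-1-y}\le1$, the sum over all pairs is at most

$$16^L\bigl(n^{-1}+9d^2e^{-\eta^2d/3}\bigr)=o(1).$$

So a bad arrow exists with probability at most $4/L+o(1)$, and $L$ is arbitrarily large. $\square$

**Switching.** The other two parts use the following operation. An *outcome* is a dag on the positions together with an assignment of names. Suppose that $y\to x$ satisfies the hypotheses of Proposition 4, and that $x$ is the first child of $y$. To *switch* at $(y,x)$, exchange the names at these two positions, and exchange their sets of children after $x$.

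In terms of names, this is the change in Proposition 4, so the learner's input is unchanged. The number of arrows is unchanged, so the new outcome has the same probability. The graph $G_x$ is also unchanged, so a second switch at $(y,x)$ restores the original outcome. By conditioning on its random choices, we may assume that the learner is deterministic.

**Part (b).** Call $(y,x)$ a *twin pair* if it can be switched and at least three parents of $x$ other than $y$ are non-adjacent to $y$. This property is determined by $G_x$.

*Step 1: for each $m$, the probability that the learner succeeds and there are at least $m$ twin pairs is at most $2/m$.*

Fix an outcome $\omega$, with output $\theta$. Call a twin pair of $\omega$ *useful* if $\theta$ is perfect after switching it. Suppose that the pair with names $a\to b$ is useful. After the switch, $b\to a$ lies in a v-structure, so $\theta$ puts $b$ before $a$.

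Suppose that $a'\to b'$ is a second useful pair, disjoint from the first. Then $\theta$ puts $b'$ before $a'$. But $\omega$ has a v-structure $a'\to b'\leftarrow w$ with $w\notin\{a,b\}$. It survives the first switch, which changes only the parent sets of $a$ and $b$. This contradicts the usefulness of the first pair.

So any two useful pairs intersect. In a twin pair, $x$ is the first child of $y$ and $y$ is the last parent of $x$. Twin pairs therefore form disjoint directed paths, and at most two of them are useful.

Switching is a probability-preserving bijection between successful outcomes with a marked twin pair and outcomes with a marked useful pair. Hence

$$\mathrm E[\text{number of twin pairs};\ \text{success}]\le2,$$

which proves Step 1.

*Step 2: most ancestors of a late node are tied to it.*

Put $\eta=\varepsilon/8$, $b=\lceil(k+4\eta d)/p\rceil$ and $J=[(1-2\eta)n,(1-\eta)n]$. For $y\in J$ we have $p(y-b)\ge\ln n+\eta d$. By Lemma 4(a), whp $p|A_y|\ge k+4\eta d-o(d)$.

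Repeatedly delete from $A_y$ a node with less than $k+\eta d$ neighbours among the remaining nodes, and let $D$ be what is left. Whp there are fewer than $K/p$ deletions. Indeed, after $\lceil K/p\rceil$ deletions the remaining set $U$ would have $p|U|\ge k+3\eta d$, and the deleted nodes would contradict Lemma 3(c). So whp $p|D|\ge k+3\eta d$.

The set $D$ is independent of the arrows from $[1,b]$ to $y$. So whp it contains more than $k$ parents of $y$, and at least $|D|/3\ge\eta n$ non-parents. By Lemma 3(c), fewer than $K/p$ nodes have at most $k$ neighbours in $D$.

Let $R(y)$ be the set of nodes tied to $y$. By Lemma 4(b), whp $R(y)$ contains $D$, and contains all but at most $K/p$ nodes of $\mathrm{An}(y)$.

*Step 3: the number of twin pairs tends to infinity in probability.*

Fix $\alpha\in(0,1/5)$. Let $t$ be the least integer with $q^t\le\alpha p$, and let $s=\lceil\alpha/p\rceil$. Call $y\in J$ *ready* if

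* at most $t+K/p$ nodes before $y$ lie outside $R(y)$, and
* $p|R(y)|\ge k+3\eta d$, and $R(y)$ contains at least $\eta n$ non-parents of $y$.

Readiness is determined by $G_y$. By Step 2 and Lemma 1(a), it has probability at least $1-\alpha-o(1)$. Also, $y$ has no child in $(y,y+s)$ with probability at least $1-\alpha$. By Markov's inequality, with probability at least $1-5\alpha$, half the nodes of $J$ have both properties.

Suppose that $y$ is ready, $y<x\le y+s$, and $y$ has no child before $x$. Given $G_{x-1}$, the pair $(y,x)$ is a twin pair with probability at least

$$p\,q^{\,t+K/p+s-1}(1-o(1))\ge cp^2,$$

where $c>0$ depends only on $\alpha$ and $\varepsilon$. The factor $1-o(1)$ is the probability that $x$ has at least $k$ parents in $R(y)$, including three non-parents of $y$. For fixed $x$ these events are disjoint for different $y$.

Let $\xi_x$ indicate that $x$ is the head of a twin pair, and put $\pi_x=\mathrm E[\xi_x\mid G_{x-1}]$. We have shown that, with probability at least $1-5\alpha$,

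$$\sum_x\pi_x\ge\frac{\eta n}{3}\,s\,cp^2\ge c'd$$

for a constant $c'>0$. Since $\mathrm E[e^{-\xi_x}\mid G_{x-1}]\le e^{-\pi_x/2}$, we have $\mathrm E\exp\sum_x(\pi_x/2-\xi_x)\le1$. Therefore

$$\Pr\Bigl(\sum_x\xi_x<m\Bigr)\le5\alpha+e^{m-c'd/2}.$$

Together with Step 1, this bounds the probability of success by $2/m+5\alpha+o(1)$. Both $m$ and $\alpha$ are arbitrary. $\square$

**Part (c).** We may take $k=1$. Put $N=\lceil1/p\rceil$. Call $(y,x)$ *special* if $N<y\le2N<x\le3N$, the node $x$ is the first child of $y$, and there are non-adjacent $u,v$ with

$$\mathrm{Pa}(y)=\{u,v\},\qquad\mathrm{Pa}(x)=\{v,y\}.$$

Let $S$ count the special pairs. Then $\mathrm ES\ge N^3(N-1)p^4q^{7N+1}$, which is bounded below by a positive absolute constant. Distinct special pairs have distinct first nodes and distinct second nodes, so together they require eight distinct arrows. Thus $\mathrm ES^2\le(3Np)^4+(3Np)^8=O(1)$. By the Cauchy–Schwarz inequality, $\Pr(S>0)\ge2c_0$ for an absolute constant $c_0>0$.

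A special pair can be switched, with $P=\{v\}$. Switching the special pair with least $x$ is a probability-preserving involution on the event $S>0$. By (F3), every equivalent dag contains $u\to y\leftarrow v$. It therefore contains $y\to x$, since $u$ and $x$ are non-adjacent. So two outcomes matched by the involution require opposite orders for the same two names. The learner fails on at least one of them. $\square$

### A.4. Proof of Theorem 2

Fix $\varepsilon\in(0,1)$.

*Step 1: arrows before the horizon.* Let $x-y\ge\varepsilon n$ and $py\le h-\varepsilon d$. We show that, conditionally on $y\to x$, whp there is a node $w$ as in Proposition 1.

Suppose first that $py<\ln n-\varepsilon d/2$. Then $d=O(\ln n)$ and, since $py\le d$, we have $(1+\varepsilon/2)py<\ln n$. By Lemma 2, whp $|C(y)\cap[1,x-1]|\le1/p$. Given this, the probability that $\mathrm{Pa}(x)\subseteq C(y)$ is at most $q^{x-1-1/p}\le8e^{-\varepsilon d}$. So whp $\mathrm{An}(x)\setminus\mathrm{An}[y]$ contains a source.

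Suppose now that $\tau=py-\ln n+\varepsilon d/2\ge0$. Put

$$\mu=\tau+\varepsilon d/4,\qquad I=\{w\ne y:\ \tau<pw\le\mu\}.$$

Then $\mu\le\sigma-\varepsilon d/4$ and $px-\mu\ge\ln n+\varepsilon d/4$. In particular $\mu\le d$, all nodes of $I$ precede $x$, and $|I|\ge\varepsilon n/5$.

Call $w\in I$ *eligible* if it has at most $k$ parents and $y$ is not one of them. These events are independent. Each has probability at least $\frac12\Pr(B\le k)$, where $B\sim\mathrm{Bin}(\lfloor\mu/p\rfloor,p)$.

If $k\ge\mu$, then $\Pr(B\le k)\ge1/2$. If $k<\mu$, then

$$\ln n-\varphi(k,\mu)=\int_\mu^\sigma\Bigl(1-\frac kz\Bigr)\mathrm dz\ \ge\int_\mu^{\mu+\varepsilon d/4}\frac{z-\mu}{2d}\,\mathrm dz=\frac{\varepsilon^2d}{64}.$$

In this case $k<d=O(\ln n)$, and Stirling's formula gives

$$\Pr(B=k)=(1+o(1))\frac{e^{-\mu}\mu^k}{k!}\ge\frac{e^{-\varphi(k,\mu)}}{3\sqrt{k+1}}\ge\frac{e^{\varepsilon^2d/64}}{3n\sqrt{d+1}}.$$

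In both cases the expected number of eligible nodes tends to infinity, so whp there is one.

Let $w$ be the first eligible node. Its identity is independent of the arrows with both ends in $[w,n]$. By Lemma 1(c),

$$\Pr(w\in\mathrm{An}[y])\le de^{-\varepsilon d/2},\qquad\Pr(w\notin\mathrm{An}(x))\le e^{-\varepsilon d/4}.$$

Conditioning on $y\to x$ does not affect the first event and only makes the second less likely. This completes Step 1.

*Step 2: a node $x$ with $px\ge h+\varepsilon d$ is whp saturated.*

If such a node exists, then $0\le k\le\sigma\le d$. The function $\varphi$ is continuous, homogeneous of degree one, and strictly increasing in its second argument. By compactness there is $\eta\in(0,\varepsilon/4)$, depending only on $\varepsilon$, such that

$$\varphi(k+\eta d,\ \sigma+\varepsilon d/4)\ge\varphi(k,\sigma)+\eta d=\ln n+\eta d .$$

By (C2), a binomial variable with mean at least $\sigma+\varepsilon d/4$ is below $k+\eta d$ with probability at most $e^{-\eta d}/n$.

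Put $b=\lfloor(\sigma+\varepsilon d/2)/p\rfloor$. By Lemma 4(a), whp $p(|A_x|-1)\ge\sigma+\varepsilon d/4$. Using the independence in that lemma and a union bound, whp:

* $x$, and every node of $[1,b]$, has at least $k+\eta d$ neighbours in $A_x$;
* every node after $b$ has more than $k$ parents.

Let $u$ have at most $k$ parents. Then $u\le b$, and one of its neighbours in $A_x$ must be a child. So $u\in\mathrm{An}(x)$. By Lemma 4(b) with $D=A_x$, the node $u$ is tied to $x$. Hence $x$ is saturated.

*Step 3: counting the errors.*

Let $y<x$ and $py\ge h+\varepsilon d$. Saturation is preserved when arrows are added. So, conditionally on $y\to x$, both ends are whp saturated. For each dag in which they are, Proposition 5 shows that exchanging their names leaves the input unchanged. Every learner therefore misdirects this arrow with conditional probability $\frac12+o(1)$.

Such pairs form a proportion $\max(1-h/d,0)^2+O(\varepsilon)+o(1)$ of all pairs. This gives the lower bound.

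By Step 1 and Proposition 1, the pairs considered in Step 1 contribute $o(1)$ to the error of the ordering algorithm. Each pair not yet considered satisfies $x-y<\varepsilon n$ or $|py-h|<\varepsilon d$, and these pairs contribute $O(\varepsilon)$. Letting $\varepsilon\to0$ proves the formula.

Finally, let $k=0$, so that $h=2\ln n$. Count each node among its own relatives. If $y\to x$, every relative of $y$ is a relative of $x$. The node $w$ of Step 1 is now a source, so it is a relative of $x$ but not of $y$. Sorting by the number of relatives therefore directs this arrow correctly, and the same count applies to it.

For $k=o(\ln n)$, homogeneity and continuity of $\varphi$ give $\sigma=(1+o(1))\ln n$. So the smallest error differs by $o(1)$ from its value at $k=0$. $\square$
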